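\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Dimension-Free Sampling for Regularized Classification\\
with General Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many importance samples preserve a
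regularized linear classification objective within $(1\pm\eps)$-relative error.
For a general Lipschitz loss $g$, the regularizer $\|x\|_p^p/k$ with
$p\in\{1,2\}$, and small $\eps$, the answer is $k\,\Gamma_p(g,k)/\eps^2$, where
$\Gamma_p$ is an explicit supremum over two real numbers. The loss need not be
convex, monotonic or smooth, and the data need only a $p$-th moment. We assume
$g(0)>0$ and, for $p=1$, that $g$ is a homogeneous function plus a bounded one.
This strengthens the theorems of Alishahi, Munteanu, Omlor and Phillips (2026) in
two ways. First, their split of ridge regularization into a near-linear and a
quadratic case becomes a formula that is sharp for each loss. It takes the values
$k$, $k\log k$, and every power between $k$ and $k^2$. Second, their
$k\log^3k\log\log k$ bounds drop to $k$ for ridge and to $k\log k$ for $\ell_1$
regularization, and further to $k$ for the sigmoid loss with $\ell_1$
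regularization. The main tool is a local contraction inequality with no
logarithmic loss, proved by chaining along decompositions of measures.
\end{abstract}

\tableofcontents

\section{Introduction}

How many observations are needed to evaluate every linear classifier accurately?
Let $\PP$ be a distribution of vectors $a\in\R^d$, each a feature vector
multiplied by its label. Given a loss $g\colon\R\to[0,\infty)$ and a regularizer
$\RR$, put
\[
 f_0(x)=\int g(\ip{a,x})\,d\PP(a),\qquad f(x)=f_0(x)+\RR(x)/k .
\]
An \emph{importance sampler} draws $a_1,\dots,a_m$ i.i.d.\ from a distribution
$\QQ$ and forms $\hat f_0(x)=\frac1m\sum_i w(a_i)g(\ip{a_i,x})$ with
$w=d\PP/d\QQ$. We want, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
 |\hat f_0(x)-f_0(x)|\le\eps f(x)
\end{equation}
for all $x\in\R^d$ at once, with $m$ independent of $d$.

\paragraph{Classic related work.}
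Rademacher averages and the contraction principle \cite{LT,BM} give
dimension-free bounds on the additive error. Relative error calls for bounds that
improve when the loss is small. Srebro, Sridharan and Tewari \cite{SST} proved
such a bound for smooth losses and general function classes. It passes through
covering numbers and costs a factor $\log^3m$ in the sample size.

\paragraph{Contemporary related work.}
Without regularization, the size of a coreset depends on $d$ and on a complexity
parameter of the data \cite{MSSW,MMR}. With regularization, dimension-dependent
bounds appear in \cite{SPMIC,TJF}, and a dimension-free cubic bound in \cite{AP}.
The closest work is that of Alishahi, Munteanu, Omlor and Phillips \cite{AMOP}.
They prove $O(k^2/\eps^2)$ for Lipschitz losses and reduce $k^2$ to
$\tilde k=k\log^3k\log\log k$ in two settings: for $\RR=\|\cdot\|_1$, and for
$\RR=\|\cdot\|_2^2$ when $|g'|\le g$ and $g$ is monotonic or convex. Their lower
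bounds concern four particular losses and leave polylogarithmic gaps in all
near-linear cases. For ridge regularization and a loss violating $|g'|\le g$,
their upper bound stays quadratic.

\paragraph{In this paper we compute the sample complexity from the loss.}
Let $p\in\{1,2\}$ and $K>0$. For real $u\neq v$ put $\beta=(|u|^p+|v|^p)/K$ and
\begin{equation}\label{eq:modulus}
 \gamma(u,v)=\frac{g(u)-g(v)}{|u-v|^p}\,\ln\frac{g(u)+\beta}{g(v)+\beta},
 \qquad \Gamma_p(g,K)=\sup_{u\ne v}\gamma(u,v).
\end{equation}
We prove upper and lower bounds of order $k\,\Gamma_p(g,k)/\eps^2$ for
$\RR=\|\cdot\|_p^p$. Writing $u_+=\max\{u,0\}$, we evaluate them for these losses:
\begin{itemize}
\item logistic, $\ln(1+e^{-u})$; sigmoid, $1/(1+e^u)$; ReLU, $(-u)_+$;
\item $q$-hinge for $q\ge1$, equal to $(1-u)_+^q$ for $u\ge0$ and to $1-qu$ for
 $u<0$, so that $q=1$ is the hinge loss and $q=2$ its usual smoothing;
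\item Gaussian, $\exp(-u_+^2)$.
\end{itemize}

\paragraph{Further related work.}
Logarithms have been removed or made exact for margin bounds of halfspaces
\cite{LS} and for additive approximation of the logistic loss \cite{Nak}. Our
proof builds on bounds for selected values of a process by mutual information
\cite{RZ}, and on their chained versions \cite{AAV,ZTL,Liu}. The idea of writing
a measure as a low-entropy mixture of concentrated or weakly correlated measures
appears in \cite{Austin,Eldan,EM}. Charging all scales to a single norm budget is
in the spirit of Talagrand's ellipsoid theorem \cite{Tal}. From \cite{AMOP} we
take the sampler, the dyadic levels of $f$, the splitting of a loss into a
homogeneous and a bounded part, and the point configuration and use of negative
association in the lower bound.

\section{Sampling and applications}\label{sec:sampling}

\paragraph{Sampling distribution.}
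Unless stated otherwise, $\RR(x)=\|x\|_p^p$ with $p\in\{1,2\}$. Choose any score
$s(a)\ge\|a\|_2^p$ with $S=\int s\,d\PP\in(0,\infty)$, and set
\[
 d\QQ=\frac{s+S}{2S}\,d\PP,\qquad w=\frac{2S}{s+S},\qquad K=Sk .
\]
The scores in Theorems 3.2 and 3.3 of \cite{AMOP} are of this form. The sampling
algorithms described there therefore need no change.

\paragraph{Uniform sampling.}
If $\|a\|_2\le D$ almost surely, take $s\equiv D^p$. Then $\QQ=\PP$, $w\equiv1$,
and our bounds hold for unweighted samples with $K=D^pk$.

\paragraph{Coresets.}
If $\PP$ is uniform on a finite data set, the weighted sample is a coreset. By
\eqref{eq:goal}, a minimizer of $\hat f_0+\RR/k$ minimizes $f$ up to a factor
$(1+\eps)/(1-\eps)$.

\section{Our results}

Table~\ref{tab} shows what the general theorems give for the example losses. The
letters $c,C$ and the symbols $\lesssim,\gtrsim$ denote or hide positive absolute
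constants. A subscript $g$ allows dependence on the loss.

\begin{table}[ht]
\centering
\caption{The order of $\eps^2m$ for constant $S$ and $\delta$. Intervals give the
lower and upper bounds of \cite{AMOP}, where $\tilde k=k\log^3k\log\log k$. Each
entry under ``here'' is both an upper and a lower bound.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
 &\multicolumn{2}{c}{$\RR=\|\cdot\|_2^2$}&\multicolumn{2}{c}{$\RR=\|\cdot\|_1$}\\
loss&\cite{AMOP}&here&\cite{AMOP}&here\\
\midrule
logistic&$[k/\log k,\ \tilde k]$&$k$&$[k\log k,\ \tilde k]$&$k\log k$\\
sigmoid&$[k/\log^3k,\ \tilde k]$&$k$&$[k/\log k,\ \tilde k]$&$k$\\
ReLU&$\infty$&$\infty$&$[k\log k,\ \tilde k]$&$k\log k$\\
hinge&$k^2$&$k^2$&$[k\log k,\ \tilde k]$&$k\log k$\\
$q$-hinge, $1<q<2$&$\le k^2$&$k^{2/q}$&$\le\tilde k$&$k\log k$\\
$q$-hinge, $q\ge2$&$\le k^2$&$k\log k$&$\le\tilde k$&$k\log k$\\
Gaussian&$\le k^2$&$k$&$\le\tilde k$&$k\sqrt{\log k}$\\
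\bottomrule
\end{tabular}
\end{table}

\subsection{Upper bounds}

\paragraph{A bound for every Lipschitz loss.}
Let $g$ be $L$-Lipschitz, and let $N$ be any finite number with
\begin{equation}\label{eq:N}
 N\ge 3+K\,\Gamma_2(g,K)\ \text{ if }p=2,\qquad
 N\ge 3+K\bigl(\Gamma_1(g,K)+L\bigr)\ \text{ if }p=1 .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,1)$, $H\ge g(0)>0$ and $\ell=\ln(eH/g(0))$. Draw
\begin{equation}\label{eq:m}
 m\ \ge\ \frac{CN}{\eps^2}\left(1+\frac{\ln(\ell/\delta)}{\ln N}\right)
\end{equation}
points from $\QQ$. With probability at least $1-\delta$, \eqref{eq:goal} holds for
all $x$ with $f(x)\le H$. The guarantee extends to all $x\in\R^d$ if
\begin{enumerate}
\item[(a)] $p=2$ and $H\ge L^2K$, or
\item[(b)] $p=1$ and $\sup|g-h|\le H$ for some positively homogeneous $h$.
\end{enumerate}
If instead $p=1$ and $g$ is itself positively homogeneous, then \eqref{eq:m} with
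$\ell=1$ suffices for all $x\in\R^d$.
\end{theorem}

The threshold $H$ and the value $g(0)$ enter \eqref{eq:m} only through a double
logarithm. Condition (a) can always be met by choosing $H$. For $p=1$, the theorem
covers the sublevel set $\{f\le g(0)/\eps\}$, homogeneous losses, and homogeneous
plus bounded losses, which are the three cases treated in \cite{AMOP}.

\paragraph{The two near-linear settings.}
Simple estimates of $\Gamma_p$ give explicit bounds.

\begin{corollary}\label{cor:explicit}
Let $K'=3+SLk$. In Theorem~\ref{thm:upper} one may take:
\begin{enumerate}
\item $N=K'$, if $p=2$ and $|g'|\le g$ almost everywhere;
\item $N=2K'\ln K'$, if $p=1$, so that $m=O(\eps^{-2}K'\ln(K'\ell/\delta))$
 suffices;
\item $N=3+2Sk$, if $p=1$ and $|g'|\le g\le1$ almost everywhere.
\end{enumerate}
\end{corollary}
\begin{proof}
If $|g'|\le g$, then $\ln(g+\beta)$ is $1$-Lipschitz for each fixed $\beta>0$.
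Hence $\Gamma_2\le L$ and $\Gamma_1\le\sup g$. This gives item 1, and item 3 with
$L=1$. For $p=1$ we always have $|g(u)-g(v)|\le L(|u|+|v|)=LK\beta$. Thus
$\Gamma_1\le L\ln(1+LK)$, which gives item 2.
\end{proof}

Compared with Theorem 3.2 of \cite{AMOP}, item 1 removes the polylogarithmic
factors and the hypothesis of convexity or monotonicity. It also replaces the
leading factor $SBL^2/g(0)$, where $B=\E\|a\|_2^2$, by $SL$. Item 2 improves their
Theorem 3.3. For logistic, hinge and ReLU loss it meets their lower bound
$\Omega(\eps^{-2}k\log(k/\delta))$ in all three parameters.

\subsection{Lower bounds}

\paragraph{A hard instance for every pair of margins.}
Each term of the supremum in \eqref{eq:modulus} is a lower bound.

\begin{theorem}\label{thm:lower}
Let $S>0$, $K=Sk$, $g(u)>g(v)$, $r=(g(u)-g(v))/(g(v)+\beta)$, and
$\eps\le c\min\{1,r\}$. There is a finitely supported $\PP$ with $\|a\|_2^p=S$ on
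which every importance sampler that achieves \eqref{eq:goal} for all $x$ with
probability at least $1/2$ uses
\[
 m\ \ge\ c\,K\gamma(u,v)/\eps^2 .
\]
If $g$ is convex and $2\le K\Gamma_p(g,K)<\infty$, then some such $\PP$ requires
$m\ge cK\Gamma_p(g,K)/\eps^2$ for every $\eps\le c$. For the regularizer
$\|\cdot\|_2$ and $k\ge1$, every nonconstant $g$ requires
$m=\Omega_g(k^2/\eps^2)$ on unit vectors when $\eps\le c_g$.
\end{theorem}

The last assertion shows that the quadratic bound for $\|\cdot\|_2$ in Theorem 3.1
of \cite{AMOP} is sharp for each nonconstant Lipschitz loss.

\paragraph{The characterization.}
Let $m^*(k,\eps)$ be the least $m$ such that every $\PP$ with $\E\|a\|_2^p\le1$,
in every dimension, has an importance sampler of size $m$ achieving
\eqref{eq:goal} for all $x$ with probability at least $2/3$.

\begin{corollary}\label{cor:char}
Let $g$ be Lipschitz and nonconstant, with $g(0)>0$. If $p=1$, assume that $g$ is
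a positively homogeneous function plus a bounded one. For $k\ge1$ and
$\eps\le\eps_0(g,k)$,
\[
 m^*(k,\eps)=\Theta_g\bigl(k\,\Gamma_p(g,k)/\eps^2\bigr).
\]
\end{corollary}
\begin{proof}
Choose a score with $S=1$. The modulus is finite. For $p=1$ this was shown above,
and $\Gamma_2\le L^2/\inf_v(g(v)+v^2/k)$ follows from $\ln(1+r)\le r$. Also
$\Gamma_p(g,k)\ge\Gamma_p(g,1)>0$. So Theorem~\ref{thm:upper} applies with
$N=\Theta_g(k\Gamma_p)$ and $\ell=O_g(N)$. For the lower bound, apply
Theorem~\ref{thm:lower} to a pair with $\gamma(u,v)\ge\Gamma_p/2$.
\end{proof}

For large $k$, the threshold $\eps_0$ does not depend on $k$ if $g$ is convex or
is one of the losses in Table~\ref{tab}. For other losses it may. Our lower bounds
concern i.i.d.\ importance sampling at constant $\delta$, and we have not
optimized their constants.

\section{Technical overview}

\subsection{Upper bounds}

Write $J(y,z)=(y-z)\ln(y/z)$ for $y,z>0$, and let $B_p$ be the unit ball of
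$\|\cdot\|_p$. After symmetrization and rescaling, the error on a sublevel set of
$f$ is controlled by the following inequality.

\begin{proposition}[Local contraction]\label{prop:local}
Let $p\in\{1,2\}$ and $a_1,\dots,a_m\in B_2$. Let
$\phi_1,\dots,\phi_m\colon[-1,1]\to(0,\infty)$ satisfy
\begin{equation}\label{eq:cond}
 J(\phi_i(u),\phi_i(v))\le|u-v|^p\ \text{ for all }u,v,\quad
 \text{and $\phi_i$ is $1$-Lipschitz if $p=1$.}
\end{equation}
Then, for nonempty $T\subseteq B_p$ and independent uniform signs $\sigma_i$,
\[
 \E\sup_{x\in T}\sum_i\sigma_i\phi_i(\ip{a_i,x})\ \lesssim\
 \Bigl(\sup_{x\in T}\sum_i\phi_i(\ip{a_i,x})\Bigr)^{1/2}.
\]
\end{proposition}

\paragraph{Revealing the maximizer.}
In a covering argument, all scales may contribute equally, which costs logarithms.
We instead regard the maximizer $x$ as a function of $\sigma$ and reveal
information about it in stages. After stage $n$, every margin $\ip{a_i,x}$ is
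concentrated at scale $2^{-n/p}$. Let $I_n$ be the information revealed so far,
and $v_n$ the remaining total variance of the losses. Chaining bounds the
Rademacher average by $\sum_n\sqrt{2I_nv_{n-1}}$. By Cauchy--Schwarz it suffices
to bound $\sum_n2^{-n}I_n$ and $\sum_n2^nv_n$.

\paragraph{Information.}
Each stage minimizes information plus a concave potential. Optimality forces
concentration, since a large deviation would offer a profitable further
observation. The information is paid for by the drop in potential, so the first
sum telescopes. For $p=2$ the potential is a quadratic form that adapts to the
current losses. For $p=1$ it is a function of the binary digits of $x$.

\paragraph{Variance.}
Under \eqref{eq:cond}, a loss can be much larger than its median only on an event
rare enough to compensate. As a result, a loss of size $Z$ contributes about
$2^n\min\{Z^2,4^{-n}\}$ to the second sum at stage $n$, and $O(Z)$ in total. For
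$p=2$ there is also a linear term, which the adaptive quadratic form absorbs.

\subsection{Lower bounds}

We use $d$ equally likely points whose margins can be set independently. A query
gives margin $u$ to $n$ of them and margin $v$ to the others. The regularizer
limits $n$, and the requirement that the loss stay small limits $n/d$. The
adversary picks the $n$ most undersampled points. This selection gains a factor
$\ln(d/n)$, which is the logarithm in \eqref{eq:modulus}.

\begin{thebibliography}{99}\small
\bibitem{AMOP} M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal
 dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
\bibitem{AP} M. Alishahi, J. M. Phillips. No dimensional sampling coresets for
 classification. ICML, 2024.
\bibitem{AAV} A. R. Asadi, E. Abbe, S. Verd\'u. Chaining mutual information and
 tightening generalization bounds. NeurIPS, 2018.
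\bibitem{Austin} T. Austin. Measure concentration and the weak Pinsker property.
 Publ. Math. IH\'ES 128, 2018.
\bibitem{BM} P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk
 bounds and structural results. JMLR 3, 2002.
\bibitem{Bou} O. Bousquet. A Bennett concentration inequality and its application
 to suprema of empirical processes. C. R. Math. 334, 2002.
\bibitem{EM} A. El Alaoui, A. Montanari. An information-theoretic view of
 stochastic localization. IEEE Trans. Inf. Theory 68, 2022.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure
 decompositions with applications to mean-field approximation. PTRF 176, 2020.
\bibitem{JP} K. Joag-Dev, F. Proschan. Negative association of random variables
 with applications. Ann. Statist. 11, 1983.
\bibitem{KY} P. Klein, N. E. Young. On the number of iterations for Dantzig--Wolfe
 optimization and packing-covering approximation algorithms. SIAM J. Comput. 44,
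 2015.
\bibitem{LS} K. G. Larsen, N. Schalburg. Tight generalization bounds for
 large-margin halfspaces. arXiv:2502.13692, 2025.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}.
 Springer, 1991.
\bibitem{Liu} J. Liu. Simple and sharp generalization bounds via lifting.
 arXiv:2508.18682, 2025.
\bibitem{MMR} T. Mai, C. Musco, A. B. Rao. Coresets for classification --
 simplified and strengthened. NeurIPS, 2021.
\bibitem{MSSW} A. Munteanu, C. Schwiegelshohn, C. Sohler, D. P. Woodruff. On
 coresets for logistic regression. NeurIPS, 2018.
\bibitem{Nak} S. Nakakita. Dimension-free uniform concentration bound for logistic
 regression. arXiv:2405.18055, 2024.
\bibitem{RZ} D. Russo, J. Zou. Controlling bias in adaptive data analysis using
 information theory. AISTATS, 2016.
\bibitem{SPMIC} A. Samadian, K. Pruhs, B. Moseley, S. Im, R. Curtin. Unconditional
 coresets for regularized loss minimization. AISTATS, 2020.
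\bibitem{SST} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast
 rates. NeurIPS, 2010.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic
 Processes}. Springer, 2014.
\bibitem{TJF} E. Tolochinsky, I. Jubran, D. Feldman. Generic coreset for scalable
 learning of monotonic kernels: logistic regression, sigmoid and more. ICML, 2022.
\bibitem{ZTL} R. Zhou, C. Tian, T. Liu. Stochastic chaining and strengthened
 information-theoretic generalization bounds. arXiv:2201.12192, 2022.
\end{thebibliography}

\appendix

\section{Preliminaries}

The weights of Section~\ref{sec:sampling} satisfy
\begin{equation}\label{eq:w}
 w(a)\le2,\qquad w(a)\|a\|_2^p\le2S .
\end{equation}
All processes below are continuous in $x$, so suprema may be taken over countable
sets. On a finite space we use the Gibbs variational formula
$\ln\E_\mu e^Y=\sup_{\nu\ll\mu}\{\E_\nu Y-\KL(\nu\|\mu)\}$. We also use two
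published tail bounds.

\begin{lemma}[Consequence of Bousquet's inequality \cite{Bou}]\label{lem:bou}
Consider a countable class of functions with values in $[0,M]$ and variances at
most $v$. Let $X$ be the supremum over the class of the empirical mean of $m$
i.i.d.\ samples minus the true mean. With probability at least $1-e^{-t}$,
$X\le2\E X+\sqrt{2vt/m}+2Mt/m$. The same holds with the two means exchanged.
\end{lemma}

\begin{lemma}[Klein and Young \cite{KY}]\label{lem:ky}
Let $X\sim\mathrm{Bin}(m,q)$ with $q,\theta\in(0,1/2]$ and $\theta^2mq\ge3$. Then
$\Pr(X\le(1-\theta)mq)\ge\exp(-9\theta^2mq)$.
\end{lemma}

Without the condition $\theta^2mq\ge3$ we still have
\begin{equation}\label{eq:rev}
 \Pr(X\le(1-\theta)mq)\ge\exp(-27-9\theta^2mq).
\end{equation}
Indeed, if $mq\ge12$, apply the lemma with $\max\{\theta,\sqrt{3/(mq)}\}$ in place
of $\theta$. Otherwise $\Pr(X=0)\ge e^{-2mq}\ge e^{-24}$.

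\section{The local contraction inequality}

This section proves Proposition~\ref{prop:local}. Let $\Omega=\{-1,1\}^m$, with
uniform measure $\mu_0$ and expectation $\E_0$. Fix any map
$x\colon\Omega\to B_p$, and put
\[
 Z_i=\phi_i(\ip{a_i,x}),\qquad Z=(Z_1,\dots,Z_m),\qquad V=\E_0\sum_iZ_i .
\]
It suffices to show
\begin{equation}\label{eq:avg}
 \E_0\ip{\sigma,Z}\lesssim\sqrt V ,
\end{equation}
because $x(\sigma)\in T$ can be chosen arbitrarily close to attaining the supremum.

\subsection{Chaining along a refinement}

A \emph{refinement} is a sequence $\mu_0,\mu_1,\dots$ of random probability
measures on $\Omega$ such that, given $\mu_0,\dots,\mu_{n-1}$, the measure $\mu_n$
takes finitely many values and has mean $\mu_{n-1}$. We write
$\E_n,\Var_n,\Cov_n$ for operations under $\mu_n$, and $\E$ for the expectation
over the sequence. For any function $Y$ on $\Omega$, the sequence $\E_nY$ is a
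martingale. Define
\[
 I_n=\E\KL(\mu_n\|\mu_0),\quad v_n=\E\sum_i\Var_nZ_i,\quad
 \mathcal I=\sum_{n\ge1}2^{-n}(I_n-I_{n-1}),\quad
 \mathcal V=\sum_{n\ge0}2^nv_n .
\]
By convexity $I_n$ is nondecreasing. Since $I_0=0$, we get
$\sum_n2^{-n}I_n=2\mathcal I$. The next lemma is a form of the chaining bounds of
\cite{AAV,ZTL}.

\begin{lemma}\label{lem:chain}
If $\mathcal I$ and $\mathcal V$ are finite, then
$\E_0\ip{\sigma,Z}\le\sqrt{8\,\mathcal I\,\mathcal V}$.
\end{lemma}
\begin{proof}
The Gibbs formula gives
$\ip{\theta,\E_n\sigma}\le\KL(\mu_n\|\mu_0)+\|\theta\|_2^2/2$. Taking
$\theta=\E_n\sigma$ shows $\E\|\E_n\sigma\|_2^2\le2I_n$. Let
$A_n=\E\ip{\E_n\sigma,\E_nZ}$. Then $A_0=0$, and
$|\E_0\ip{\sigma,Z}-A_n|\le\sqrt{mv_n}\to0$. By the martingale property and the
law of total variance,
\[
 A_n-A_{n-1}=\E\ip{\E_n\sigma,\ \E_nZ-\E_{n-1}Z}\le\sqrt{2I_nv_{n-1}} .
\]
Sum over $n$ and apply Cauchy--Schwarz with weights $2^{-n}$ and $2^n$.
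\end{proof}

\subsection{Splitting a measure into concentrated parts}

\begin{lemma}\label{lem:split}
Let $\xi$ map $\Omega$ into a convex subset of a Euclidean space on which $\psi$
is concave and continuously differentiable. Put
$D_\psi(z,y)=\psi(y)+\ip{\nabla\psi(y),z-y}-\psi(z)\ge0$. Every probability
measure $\mu$ on $\Omega$ is the mean of a finitely valued random probability
measure $\mu'$ with the following properties, where $y=\E_{\mu'}\xi$:
\begin{enumerate}
\item[(i)] $\E\KL(\mu'\|\mu_0)-\KL(\mu\|\mu_0)\le\psi(\E_\mu\xi)-\E\psi(y)$;
\item[(ii)] almost surely, $D_\psi(\E_\nu\xi,y)\le\KL(\nu\|\mu')$ for all
 $\nu\ll\mu'$;
\item[(iii)] almost surely,
 $\ln\E_{\mu'}e^{\ip{\theta,\xi-y}}\le\sup_z\{\ip{\theta,z-y}-D_\psi(z,y)\}$ for
 all $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $F(\nu)=\KL(\nu\|\mu_0)+\psi(\E_\nu\xi)$ is continuous on the
probability simplex, so the convex hull of its graph is compact. Hence some
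finitely valued $\mu'$ with mean $\mu$ minimizes $\E F(\mu')$. Comparison with the
constant choice $\mu$ gives (i).

Fix a value $\mu'$ of positive probability and $\nu\ll\mu'$. For small $t>0$,
$(\mu'-t\nu)/(1-t)$ is a probability measure with the same support as $\mu'$.
Minimality gives
\[
 F(\mu')\le tF(\nu)+(1-t)F\Bigl(\frac{\mu'-t\nu}{1-t}\Bigr).
\]
Equality holds at $t=0$. The derivative of the right side there is
$F(\nu)-F(\mu')-F'(\mu')[\nu-\mu']$, which equals
$\KL(\nu\|\mu')-D_\psi(\E_\nu\xi,y)$. It must be nonnegative, proving (ii).
Inserting (ii) into the Gibbs formula gives (iii).
\end{proof}

\subsection{From concentrated margins to concentrated losses}

We use the elementary inequalities $4(\sqrt y-\sqrt z)^2\le J(y,z)$ and
$(\sqrt y-\sqrt z)^2\le|y-z|$. In particular, \eqref{eq:cond} makes
$\phi_i^{1/p}$ a $1$-Lipschitz function for both values of $p$.

\begin{lemma}\label{lem:onedim}
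Let $\phi$ satisfy \eqref{eq:cond}. Let $u\in[-1,1]$ be a random variable with
$\E\exp(|u-\E u|^p/\tau)\le2$. Put $Z=\phi(u)$ and $\zeta=Z^{1/p}$. Then
\[
 \E|\zeta-\E\zeta|^{2p}\lesssim\E\min\{Z^2,\tau^2\}.
\]
\end{lemma}
\begin{proof}
Let $z_0$ be a median of $Z$. The interval
$\{t\in[-1,1]:|t-\E u|^p\le2\tau\}$ has probability at least $1-2e^{-2}>1/2$. It
therefore contains a point where $\phi\ge z_0$ and a point where $\phi\le z_0$. By
continuity it contains a point $u_0$ with $\phi(u_0)=z_0$. Set
\[
 W=|\zeta-z_0^{1/p}|^p,\qquad \Lambda=|\ln(Z/z_0)|,\qquad
 Y=\frac{|u-u_0|^p}{2\tau}.
\]
Then $Y\le|u-\E u|^p/\tau+2$, so $\E e^Y\le2e^2$. We have $W\le|u-u_0|^p$ and
$W\Lambda\le J(Z,z_0)\le|u-u_0|^p$. Thus
\[
 W(1+\Lambda)\le4\tau Y,\qquad\text{and also}\qquad
 W\le\max\{Z,z_0\}\le z_0e^\Lambda .
\]
If $W\le8\tau$, then $W^2\le64(\min\{Z^2,\tau^2\}+\min\{z_0^2,\tau^2\})$. If
$W>8\tau$, then $Y\ge2\Lambda$, so $W^2\le z_0^2e^Y$. Since also
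$W^2\le16\tau^2Y^2\le16\tau^2e^Y$, in this case
$W^2\le16\min\{z_0^2,\tau^2\}e^Y$. The median satisfies
$\min\{z_0^2,\tau^2\}\le2\E\min\{Z^2,\tau^2\}$. Hence
$\E W^2\lesssim\E\min\{Z^2,\tau^2\}$. Finally,
$\E|\zeta-\E\zeta|^{2p}\le4^p\,\E W^2$.
\end{proof}

We apply this under $\mu_n$, with $\tau$ a constant multiple of $2^{-n}$. For
$z>0$, two geometric series give $\sum_{n\ge0}2^n\min\{z^2,4^{-n}\}\le4z$. Since
$\E\E_n=\E_0$,
\begin{equation}\label{eq:geom}
 \sum_{n\ge0}2^n\,\E\sum_i\E_n\min\{Z_i^2,4^{-n}\}\le4V .
\end{equation}

\subsection{The Euclidean ball}

Let $p=2$ and $\zeta_i=\sqrt{Z_i}$. We define the refinement recursively, together
with the matrices
\[
 M_n=\frac1V\sum_i\Bigl(\max_{0\le l\le n}\E_l\zeta_i\Bigr)^2a_ia_i^\top,\qquad
 M_{-1}=0,\qquad Q_n=2^n\,\mathrm{Id}+4^nM_{n-1}.
\]
The matrix $Q_n$ is determined by $\mu_0,\dots,\mu_{n-1}$. Obtain $\mu_n$ from
$\mu_{n-1}$ by Lemma~\ref{lem:split}, with $\xi=x$ and
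$\psi(y)=-\frac12y^\top Q_ny$. Part (iii) gives
\begin{equation}\label{eq:subg}
 \ln\E_ne^{\ip{\theta,x-\E_nx}}\le\tfrac12\theta^\top Q_n^{-1}\theta,
 \qquad\text{hence}\qquad \Cov_nx\preceq Q_n^{-1}\preceq2^{-n}\,\mathrm{Id}.
\end{equation}
This also holds for $n=0$, by Hoeffding's lemma. The matrices $M_n$ increase in
the semidefinite order to a limit $M_\infty$. Doob's $L^2$ inequality gives
$\E\tr M_\infty\le4$.

\subsubsection{Bounding the information}

For $n\ge1$ let $\Delta_n=\E_nx-\E_{n-1}x$ and
$e_n=2^n\,\E\,\Delta_n^\top M_{n-1}\Delta_n$. Orthogonality of martingale
increments gives $\sum_n\E\|\Delta_n\|_2^2\le1$.

\begin{lemma}\label{lem:info2}
We have $\sum_{n\ge1}e_n\le41$ and $\mathcal I\le21$.
\end{lemma}
\begin{proof}
Given $\mu_0,\dots,\mu_{n-1}$, the mean of $\Delta_n\Delta_n^\top$ is at most
$\Cov_{n-1}x\preceq Q_{n-1}^{-1}$. We split $M_{n-1}$ into three positive
semidefinite parts and bound their contributions to $e_n$.

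The part $M_{n-1}-M_{n-2}$ contributes at most $2\,\E\tr(M_{n-1}-M_{n-2})$. These
terms sum to at most $8$.

The spectral part of $M_{n-2}$ with eigenvalues at most $2^{-n}$ contributes at
most $\E\|\Delta_n\|_2^2$. These terms sum to at most $1$.

For the rest, let $y$ be a unit eigenvector of $M_{n-2}$ with eigenvalue
$\lambda>2^{-n}$. Then $y^\top Q_{n-1}^{-1}y\le1/(4^{n-1}\lambda)$, so $y$
contributes at most $4\cdot2^{-n}$. As $M_{n-2}\preceq M_\infty$, the number of
such eigenvalues is at most the number of eigenvalues of $M_\infty$ above
$2^{-n}$. For each $\lambda$ we have $\sum_{n:\,2^{-n}<\lambda}2^{-n}\le2\lambda$.
These terms therefore sum to at most $8\,\E\tr M_\infty\le32$.

This proves the first claim. By Lemma~\ref{lem:split}(i),
\[
 I_n-I_{n-1}\le\tfrac12\E\,\Delta_n^\top Q_n\Delta_n
 =2^{n-1}\bigl(\E\|\Delta_n\|_2^2+e_n\bigr),
\]
which gives the second.
\end{proof}

\subsubsection{Bounding the variance}

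\begin{lemma}\label{lem:var2}
We have $\mathcal V\lesssim V$.
\end{lemma}
\begin{proof}
With $\bar\zeta_i=\E_n\zeta_i$, write
$Z_i-\bar\zeta_i^2=2\bar\zeta_i(\zeta_i-\bar\zeta_i)+(\zeta_i-\bar\zeta_i)^2$.
Since $\sqrt{\phi_i}$ is $1$-Lipschitz, $\Var_n\zeta_i\le\Var_n\ip{a_i,x}$. Thus
\begin{equation}\label{eq:vn}
 v_n\le8V\,\E\tr(M_n\Cov_nx)+2\,\E\sum_i\E_n(\zeta_i-\bar\zeta_i)^4 .
\end{equation}
By \eqref{eq:subg}, $\ip{a_i,x}$ is subgaussian under $\mu_n$ with variance proxy
$2^{-n}$. So Lemma~\ref{lem:onedim} applies with $\tau=4\cdot2^{-n}$. By
\eqref{eq:geom}, the second term of \eqref{eq:vn} contributes $O(V)$ to
$\mathcal V$.

For the first term, $\Cov_lx\to0$ by \eqref{eq:subg}. Hence $\Cov_nx$ is the
conditional mean of $\sum_{l>n}\Delta_l\Delta_l^\top$ given $\mu_0,\dots,\mu_n$.
Using $M_n\preceq M_{l-1}$ for $n<l$,
\[
 \sum_{n\ge0}2^n\,\E\tr(M_n\Cov_nx)
 =\sum_{l\ge1}\sum_{n<l}2^n\,\E\,\Delta_l^\top M_n\Delta_l
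 \le\sum_{l\ge1}e_l\le41 .\qedhere
\]
\end{proof}

Lemmas~\ref{lem:chain}, \ref{lem:info2} and \ref{lem:var2} prove \eqref{eq:avg}
for $p=2$.

\subsection{The \texorpdfstring{$\ell_1$}{L1} ball}

Let $p=1$. Both sides of \eqref{eq:avg} are continuous in the finitely many values
of $x$. After rounding toward zero, we may therefore assume that all coordinates
have finite binary expansions. Write
\[
 x_j=\sum_{s=\pm1}\sum_{l=0}^{l_{\max}}s\,2^{-l}\xi_{jsl},\qquad
 \xi_{jsl}\in\{0,1\},\qquad \sum_{j,s,l}2^{-l}\xi_{jsl}=\|x\|_1\le1 .
\]
For $\eta>0$ and $y\in[0,1]$ define
\[
 \kappa_\eta(y)=4y(1-y)+\frac{y(1-y)}{1+\eta^2y(1-y)} .
\]
This is nonincreasing in $\eta$, and $0\le\kappa_\eta(y)\le5y$. Differentiation
gives
\begin{equation}\label{eq:curv}
 -\kappa_\eta''(y)\ge8+\frac{2\eta^2(1-2y)^2}{(1+\eta^2y(1-y))^3}.
\end{equation}
Obtain $\mu_n$ from $\mu_{n-1}$ by Lemma~\ref{lem:split}, with the digit vector
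$\xi$ and $\psi=2^nU_n$ on the unit cube, where
\[
 U_n(y)=\sum_{j,s,l}2^{-l}\kappa_{2^{n-l}}(y_{jsl}).
\]
A digit at position $l$ thus has potential $\eta\kappa_\eta$ with $\eta=2^{n-l}$.

\subsubsection{Bounding the information}

By Lemma~\ref{lem:split}(i) and $U_n\le U_{n-1}$,
\[
 2^{-n}(I_n-I_{n-1})\le\E\,U_{n-1}(\E_{n-1}\xi)-\E\,U_n(\E_n\xi).
\]
The sum telescopes, and $U_n\ge0$. So $\mathcal I\le U_0(\E_0\xi)\le5$.

\subsubsection{Bounding the variance}

\begin{lemma}\label{lem:subexp}
For $n\ge0$ and $a\in B_2$, almost surely
$\E_n\exp\bigl(2^n|\ip{a,x-\E_nx}|/48\bigr)\le2$.
\end{lemma}
\begin{proof}
For $n=0$, use $|\ip{a,x-\E_0x}|\le2$. Let $n\ge1$. The divergence $D_\psi$ is a
sum of nonnegative terms $D_{\eta\kappa_\eta}$, one for each digit. Fix a digit,
and let $y$ be its mean under $\mu_n$. For $|\theta|\le\eta/24$ we claim
\begin{equation}\label{eq:digit}
 \sup_{z\in[0,1]}\{\theta(z-y)-D_{\eta\kappa_\eta}(z,y)\}\le
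 \begin{cases}\theta^2/(16\eta),&\eta\le2,\\ 12\theta^2/\eta^3,&\eta\ge4.\end{cases}
\end{equation}
By \eqref{eq:curv}, $D_{\eta\kappa_\eta}(z,y)\ge4\eta(z-y)^2$, which gives the
first case.

Let $\eta\ge4$. We first show that $y$ is within $\eta^{-2}$ of $\{0,1\}$. Suppose
$\eta^{-2}<y\le1/2$, and let $\nu$ be $\mu_n$ conditioned on the digit being $1$.
Lemma~\ref{lem:split}(ii) gives
\[
 \eta\le4\eta(1-y)^2\le\ln(1/y)<2\ln\eta,
\]
which is false. The case $1/2\le y<1-\eta^{-2}$ is symmetric.

Consequently, every $z\in[0,1]$ with $|z-y|\le\eta^{-2}$ is within
$2\eta^{-2}\le1/8$ of $\{0,1\}$. For such $z$, \eqref{eq:curv} gives
$-\eta\kappa_\eta''(z)\ge\eta^3/24$. The function maximized in \eqref{eq:digit} is
concave and has slope $\theta$ at $y$. Over a distance $\eta^{-2}$ its slope
changes by at least $\eta/24\ge|\theta|$. Its maximum is therefore attained within
$\eta^{-2}$ of $y$. There it is at most
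$\theta(z-y)-\eta^3(z-y)^2/48\le12\theta^2/\eta^3$. This proves \eqref{eq:digit}.

Now apply Lemma~\ref{lem:split}(iii) with $\theta_{jsl}=\pm sa_j2^{n-l}/24$.
Summing \eqref{eq:digit} over the digits, with $\eta$ ranging over powers of two,
\[
 \ln\E_ne^{\pm2^n\ip{a,x-\E_nx}/24}\le\frac{2\|a\|_2^2}{24^2}
 \Bigl(\sum_{\eta\le2}\frac\eta{16}+\sum_{\eta\ge4}\frac{12}\eta\Bigr)<\ln2 .
\]
Hence $\E_n\exp(2^n|\ip{a,x-\E_nx}|/24)\le4$. Jensen's inequality for the square
root finishes the proof.
\end{proof}

Lemma~\ref{lem:onedim} with $\tau=48\cdot2^{-n}$ and \eqref{eq:geom} now give
$\mathcal V\lesssim V$. Lemma~\ref{lem:chain} yields \eqref{eq:avg} for $p=1$.
This completes the proof of Proposition~\ref{prop:local}.\qed

\section{The upper bound}

Let $N$ satisfy \eqref{eq:N}, and let $T_\alpha=\{x:f(x)\le\alpha\}$ for
$\alpha>0$. Every $x\in T_\alpha$ has $\|x\|_2^p\le\|x\|_p^p\le\alpha k$. The two
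lemmas of this section do not assume $g(0)>0$.

\subsection{Bounding the sensitivity}

\begin{lemma}\label{lem:sens}
For $x\in T_\alpha$ and all $a$, we have
$w(a)g(\ip{a,x})\lesssim\alpha N/\ln N$. Moreover, $\inf f\gtrsim g(0)/N$.
\end{lemma}
\begin{proof}
Let $x\in T_\alpha$. The $\PP$-mean of $g(\ip{a,x})+|\ip{a,x}|^p/K$ is at most
$f(x)$. So some real $v$ has $g(v)+|v|^p/K\le\alpha$.

Consider any $\omega\in(0,2]$ and $u\in\R$ with $\omega|u|^p\le2\alpha K$. For the
pair $u,v$ we have
\[
 \omega g(v)\le2\alpha,\qquad \omega\beta\le4\alpha,\qquad
 \omega|u-v|^p\le8\alpha K .
\]
Put $z=\omega g(u)/\alpha$. If $z>2$, then $\gamma(u,v)\le\Gamma_p$ implies
$(z-2)\ln\frac{z+4}6\le8K\Gamma_p\le8N$. Hence $z\le6\sqrt N$ or
$z\le2+16N/\ln N$, and in all cases $z\lesssim N/\ln N$. By \eqref{eq:w} we may
take $(\omega,u)=(w(a),\ip{a,x})$, which gives the first claim. The choice
$(\omega,u)=(1,0)$ gives the second.
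\end{proof}

\subsection{Bounding the error on one level}

\begin{lemma}\label{lem:level}
Suppose $m\ge CN/\eps^2$ and $w(a)g(\ip{a,x})\le b\alpha$ for all $a$ and all
$x\in T_\alpha$. Then
\[
 \Pr\bigl(\exists x\in T_\alpha:\ |\hat f_0(x)-f_0(x)|>\eps\alpha/2\bigr)
 \le2\exp(-cm\eps^2/b).
\]
\end{lemma}
\begin{proof}
Assume $T_\alpha\ne\emptyset$. Put $\rho=(\alpha k)^{1/p}$, and for $u\in[-1,1]$
define
\[
 \phi_a(u)=w(a)\,g(\rho\|a\|_2u)+4\alpha .
\]
For two arguments $\rho\|a\|_2u$ and $\rho\|a\|_2v$ of $g$, the number $\beta$ in
\eqref{eq:modulus} is at most $2\alpha\|a\|_2^p/S$. By \eqref{eq:w}, this is at
most $4\alpha/w(a)$. Enlarging $\beta$ only shrinks the absolute value of the
logarithm in \eqref{eq:modulus}. Hence
\[
 J(\phi_a(u),\phi_a(v))\le w(a)\,\Gamma_p\,\rho^p\|a\|_2^p\,|u-v|^p
 \le2\alpha N|u-v|^p .
\]
For $p=1$, the Lipschitz constant of $\phi_a$ is at most $2\alpha KL\le2\alpha N$.
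Since $J$ is homogeneous of degree one, $\phi_a/(2\alpha N)$ satisfies
\eqref{eq:cond}.

Let $D_\pm=\E\sup_{T_\alpha}\pm(\hat f_0-f_0)$. Both numbers are finite and
nonnegative. Symmetrization bounds each by
$\frac2m\E\sup_{T_\alpha}\sum_i\sigma_iw(a_i)g(\ip{a_i,x})$. Adding
$4\alpha\sum_i\sigma_i$ does not change this expectation. Condition on the sample
and apply Proposition~\ref{prop:local} to the set $T_\alpha/\rho$ and the vectors
$a_i/\|a_i\|_2$, read as $0$ if $a_i=0$. With Jensen's inequality this gives
\[
 D_\pm\lesssim\sqrt{\frac{\alpha N}m}\;
 \E\Bigl(4\alpha+\sup_{T_\alpha}\hat f_0\Bigr)^{1/2}
 \le\sqrt{\frac{\alpha N(5\alpha+D_+)}m}.
\]
Solving first for $D_+$ and using $m\ge N$, we get
$D_\pm\lesssim\alpha\sqrt{N/m}$. So $D_\pm\le\eps\alpha/8$ for large $C$. Now use
Lemma~\ref{lem:bou} with $M=b\alpha$, $v=b\alpha^2$ and $t=cm\eps^2/b$.
\end{proof}

Outside the event in Lemma~\ref{lem:level}, \eqref{eq:goal} holds whenever
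$\alpha/2\le f(x)\le\alpha$.

\subsection{Proof of the main sampling result}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constant factors in $\eps$ and $\delta$ can be absorbed into $C$. Note that
\eqref{eq:m} implies $m\eps^2\ge C(1+\ln(1/\delta))$.

\emph{The sublevel set.}
By Lemma~\ref{lem:sens}, only $O(\ln N+\ell)\le O(N\ell)$ of the levels
$\alpha=2^{-j}H$, $j\ge0$, have $T_\alpha\ne\emptyset$. On each of them we may
take $b=O(N/\ln N)$. By \eqref{eq:m}, $m\eps^2/b\gtrsim C\ln(N\ell/\delta)$. So
Lemma~\ref{lem:level} and a union bound prove \eqref{eq:goal} on $\{f\le H\}$.

\emph{Homogeneous losses, $p=1$.}
Both sides of \eqref{eq:goal} are positively homogeneous, and $f(x)>0$ for
$x\ne0$. Hence the single level $\alpha=1$ suffices.

\emph{Case (a).}
Let $\alpha=2^jH$ with $j\ge1$, and $x\in T_\alpha$. By \eqref{eq:w},
\[
 w(a)g(\ip{a,x})\le2g(0)+2L\sqrt{\alpha K}\le2H+2\sqrt{\alpha H}
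 \le4\cdot2^{-j/2}\alpha .
\]
These levels fail with total probability at most
$\sum_{j\ge1}2\exp(-cm\eps^22^{j/2}/4)\le\delta$.

\emph{Case (b).}
Write $g=h+\tilde g-2H$, so that $H\le\tilde g\le3H$. Let $f_h$ and $f_{\tilde g}$
be the regularized objectives of the losses $h$ and $\tilde g$. We treat the three
summands separately, using the same sample.

Since $h(u)=\lim_{\lambda\to\infty}g(\lambda u)/\lambda$, the function $h$ is
nonnegative and $L$-Lipschitz. Evaluating \eqref{eq:modulus} at
$(\lambda u,\lambda v)$ and letting $\lambda\to\infty$ shows
$\Gamma_1(h,K)\le\Gamma_1(g,K)$. By the homogeneous case, with probability at
least $1-\delta$ the error for $h$ is at most $\eps f_h(x)$ for all $x$.

The loss $\tilde g$ is $2L$-Lipschitz and has $\Gamma_1(\tilde g,K)\le2L\ln3$. So
$5N$ satisfies \eqref{eq:N} for it. As $f_{\tilde g}\ge H$, only the levels
$\alpha=2^jH$ with $j\ge0$ are needed, and there we may take $b=6\cdot2^{-j}$. The
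failure probabilities in Lemma~\ref{lem:level} sum to at most $\delta$. Outside
these events, the error for $\tilde g$ is at most $\eps f_{\tilde g}(x)$ for all
$x$.

The weights lie in $[0,2]$ and have mean $1$. By Hoeffding's inequality, the error
for the constant $2H$ is at most $2H\eps$ with probability at least $1-\delta$.

If $f(x)>H$, then $f_h(x)\le2f(x)$ and $f_{\tilde g}(x)\le4f(x)$. The total error
is thus at most $8\eps f(x)$. The remaining $x$ were handled in the first step.
\end{proof}

\section{Lower bounds}

\begin{lemma}\label{lem:hard}
Let $\Delta=g(u)-g(v)>0$, let $\alpha>0$ satisfy $\alpha\ge g(v)$, and let
$\rho>0$ and $n\in\mathbb N$. Put $r=\Delta/\alpha$, $t=\lceil e^{60}(1+r)\rceil$
and $d=nt$. Let $\PP$ be uniform on the points $\rho(e_0+e_j)/\sqrt2\in\R^{d+1}$,
$j\in[d]$. For $A\subseteq[d]$ put
\[
 x_A=\frac{\sqrt2}\rho\Bigl(ve_0+(u-v)\sum_{j\in A}e_j\Bigr).
\]
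Suppose $\RR(x_A)/k\le8\alpha$ whenever $|A|\le n$, and $\eps\le r/(42t)$. Then
every importance sampler that achieves \eqref{eq:goal} for all $x$ with
probability at least $1/2$ has $m\gtrsim nr\ln(1+r)/\eps^2$.
\end{lemma}
\begin{proof}
At $x_A$, point $j$ has margin $u$ if $j\in A$ and margin $v$ otherwise. So
$f(x_A)\le g(v)+\Delta/t+8\alpha\le10\alpha$ for $|A|\le n$. Let $q_j>0$ be the
sampling probability of point $j$, and $X_j$ the number of times it is drawn.
Subtracting the errors at $x_A$ and $x_\emptyset$, we see that \eqref{eq:goal}
implies
\begin{equation}\label{eq:sets}
 \frac1d\Bigl|\sum_{j\in A}\Bigl(\frac{X_j}{mq_j}-1\Bigr)\Bigr|
 \le\frac{20\eps}r\qquad\text{whenever }|A|\le n .
\end{equation}
Let $\theta=21\eps t/r\le1/2$, and call $j$ \emph{deficient} if
$X_j\le(1-\theta)mq_j$. Any set of $n$ deficient points violates \eqref{eq:sets}.

Suppose $m\le d\ln t/(36\theta^2)$. At least $d/2$ points have $q_j\le2/d$. By
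\eqref{eq:rev}, each of them is deficient with probability at least
$e^{-27}t^{-1/2}$. The number $Y$ of deficient points thus has
$\E Y\ge ne^{-27}\sqrt t/2\ge10n$. Multinomial counts are negatively associated
\cite{JP}, so the deficiency indicators have nonpositive covariances and
$\Var Y\le\E Y$. Chebyshev's inequality gives $\Pr(Y<n)\le1/(0.81\,\E Y)<1/2$, a
contradiction. Therefore
\[
 m>\frac{d\ln t}{36\theta^2}\gtrsim\frac{nr^2\ln t}{t\eps^2}
 \gtrsim\frac{nr^2(1+\ln(1+r))}{(1+r)\eps^2}
 \ge\frac{nr\ln(1+r)}{2\eps^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $U=|u-v|$, $\alpha=g(v)+\beta$, $\rho=S^{1/p}$ and
$n=\lceil\alpha K/U^p\rceil$. Since $U^p\le2K\beta\le2K\alpha$, we have
$nU^p\le3K\alpha$. For $|A|\le n$ this gives
$\|x_A\|_p^p/k\le2(|v|^p+nU^p)/K\le8\alpha$. Lemma~\ref{lem:hard} applies, and
$nr\ln(1+r)\ge K\gamma(u,v)$. This proves the first assertion.

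\emph{Convex losses.}
Choose a pair with $g(u)>g(v)$ and $\gamma=\gamma(u,v)\ge\Gamma_p/2\ge1/K$. If
$r\ge1$, we are done. Otherwise replace $u$ by $u'=v+(u-v)/r$, and mark the new
quantities with primes. Convexity gives $g(u')-g(v)\ge\alpha$. As
$\gamma\le\alpha r^2/U^p$,
\[
 U'^p=U^p/r^p\le\alpha/\gamma\le\alpha K .
\]
Hence $\beta'\le3\beta+2\alpha$ and $\alpha'\le5\alpha$. So $r'\ge1/5$ and
$\gamma(u',v)\ge\gamma\ln(6/5)$. Apply the first assertion to $(u',v)$.

\emph{The regularizer $\|\cdot\|_2$.}
Fix any pair with $g(u)>g(v)$. Use Lemma~\ref{lem:hard} with $\rho=1$,
$\alpha=g(v)+|u|+|v|$ and $n=\lceil k^2\rceil$. Then
$\|x_A\|_2/k\le\sqrt2|v|+2U\le8\alpha$, and $r$ does not depend on $k$.
\end{proof}

\section{The modulus of the example losses}

We verify Table~\ref{tab}, taking $K=k\ge3$. Constants in this section may depend
on $q$. All the losses are nonincreasing, so we consider pairs $u<v$ with
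$\Delta=g(u)-g(v)>0$. As before, $U=v-u$, $\alpha=g(v)+\beta$ and
$r=\Delta/\alpha$. Every pair used below for a lower bound has $r\gtrsim1$, so
Theorem~\ref{thm:lower} applies to all $\eps$ below a constant. Each loss is
within distance $1$ of a positively homogeneous function.

\paragraph{Logistic and sigmoid.}
Both satisfy $|g'|\le g$. By the proof of Corollary~\ref{cor:explicit},
$\Gamma_2\le1$ for both, and $\Gamma_1\le1$ for the sigmoid. The pair $(0,1)$
gives $\Gamma_p\gtrsim1$ for these two losses and for the Gaussian loss.

\paragraph{Unbounded losses with $p=1$.}
Logistic, ReLU and $q$-hinge loss satisfy $g(-k)\ge k$ and $g(0)\le1$. The pair
$(-k,0)$ has $\beta=1$ and gives $\Gamma_1\gtrsim\ln k$. This matches the general
bound $\Gamma_1\le L\ln(1+Lk)$.

\paragraph{ReLU with $p=2$.}
The pair $(-\eta,0)$ gives $\gamma=\eta^{-1}\ln(1+k/\eta)$, which tends to
infinity as $\eta\downarrow0$.

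\paragraph{The $q$-hinge with $p=2$.}
Always $\alpha\gtrsim1/k$, because either $g(v)\ge2^{-q}$ or $v>1/2$. Put
$z=\alpha(1+r)\ge g(u)$. From $|g'|\le q\min\{1,g^{1-1/q}\}$ we get
$\Delta/U\le q\min\{1,z^{1-1/q}\}$. Hence
\[
 \gamma=\Bigl(\frac\Delta U\Bigr)^2\,\frac{(1+r)\ln(1+r)}{rz}
 \lesssim\min\{z^{-1},z^{1-2/q}\}\ln(e+kz).
\]
For $z\gtrsim1/k$, this is $O(k^{2/q-1})$ if $q<2$ and $O(\ln k)$ if $q\ge2$. The
pairs $(1-k^{-1/q},1)$ and $(0,1)$ attain these orders, respectively.

\paragraph{Gaussian.}
For $p=2$, dropping $\beta$ and then raising a negative $u$ to $0$ can only
increase $\gamma$. For $u\ge0$ we have $v^2-u^2=U(2u+U)$. Treating $U\le1$ and
$U>1$ separately,
\[
 \gamma\le e^{-u^2}\min\{1,v^2-u^2\}\,\frac{v^2-u^2}{U^2}
 \le e^{-u^2}(2u+1)^2\lesssim1 .
\]
For $p=1$ we have $\Delta\le1$, so $\gamma$ is at most the Lipschitz constant of
$\ln(g+\beta)$ on $[u,v]$. This is at most $2$ if $|u|+|v|\le1$. Otherwise
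$\beta\ge1/k$, and it is at most
$\sup_{t\ge0}2t\min\{1,ke^{-t^2}\}\lesssim\sqrt{\ln k}$. The pair
$(0,\sqrt{\ln k})$ attains this order.

\end{document}
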